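# The number of passes in exhaustive reduction of Set Partitioning problems

Claude

*Autonomous unpublished manuscript*

Eso proved that the standard reduction operations for Set Partitioning, applied until none is left, give the same reduced problem in every order. We ask how long it takes to get there. Implementations sweep through the matrix in passes, and only the clique operation CLEXT can need more than about one pass per row. We show that for $m$ rows the worst-case number of CLEXT passes is $\Theta(2^m/\sqrt m)$, however the operations are scheduled. If the columns have at most $k\le m/2$ nonzeros, the number is $O\big((m-2k+1)\binom{2k}{k}\big)$, even along a whole branch of a Branch and Bound tree. This is tight for $k\ge7$ and large $m$. We also show that the repeated passes can be avoided. When the column sum operation SUMC is restricted to duplicates, exhaustive reduction of $n$ columns takes strongly subquadratic expected time if $m=O(\log n)$.

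(*Set Partitioning, Preprocessing, Extremal set theory*)

---

## 1. Introduction

For an $m\times n$ zero-one matrix $A$ and a cost vector $c$, the set partitioning problem is

$$\text{(SP)}\qquad \min\{c^Tx : Ax=\mathbf 1_m,\ x\in\{0,1\}^n\}. \tag{1}$$

Solvers shrink (1) by logical reductions, both at the start and after branching (Hoffman and Padberg 1993, Borndörfer 1997). Eso (2001) showed that the outcome of exhaustive reduction does not depend on the order of the operations. She also tabulated which operations create new opportunities for which others, and built her implementation from modules that are repeated in a loop. Her reported experiments use a strategy that stops early and runs CLEXT at most twice per instance. How many repetitions can be needed to finish?

For most modules the answer is easy. Five of the operations remove a row, so together they apply at most $m$ times. Deleting columns creates no duplicates or column sums, so a complete search for these must be repeated only after a row is removed. CLEXT, however, removes no row and can enable itself. The evident bound on its passes is the number of distinct columns. This can be about $2^m$, or of order $m^k$ for columns of fixed length $k$.

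Our main contribution is to determine the worst case up to a constant factor, both in terms of $m$ and in terms of $m$ and $k$. For fixed $k$ the upper bound is linear in $m$. The upper bounds hold for every strategy, and the lower bounds come from instances on which every strategy is slow. We also give an algorithm that does not work in passes.

We know of no earlier treatment of this question. Berkholz and Verbitsky (2013) found the worst-case depth of arc consistency propagation for general binary constraints. It has the order of the number of variable-value pairs, so in that setting the evident bound is tight.

The closest combinatorial work concerns induced paths in the odd graph, whose vertices are the $r$-subsets of a $(2r+1)$-set, adjacent when disjoint. If the vertices of such a path are used as columns, CLEXT applies only to its two ends. Ning (2026), settling a conjecture of Kohayakawa (1991), constructed induced paths of order $\Omega(4^r/r^{5/2})$. These force $\Omega(2^m/m^{5/2})$ simultaneous rounds of CLEXT used alone. Our lower bounds use the same general scheme as his construction, with a different walk. Other borrowed techniques are credited where they appear.

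Section 2 describes the operations and defines passes. Section 3 states and proves the bounds, and Section 4 turns to implementation.

## 2. Reduction methods, passes and runs

We identify a column with the nonempty set of rows that it covers, and call the size of this set its *length*. Let $M$ be the set of rows and $N^i$ the set of columns containing row $i$. For a column $w$ and a row $i\notin w$, a *witness* for $(w,i)$ is a column that contains $i$ and is disjoint from $w$.

### 2.1 The operations

We use the eight operations of Eso (2001), under her names. In this list $i\ne j$.

- **CLEXT.** Delete $w$ if $(w,i)$ has no witness for some row $i\notin w$.
- **SUMC.** Delete $w$ if it is a disjoint union of other columns of total cost at most $c(w)$. The case of one summand is **DUPC**.
- **DOMR.** If $N^i\subseteq N^j$, delete the columns of $N^j\setminus N^i$ and row $j$.
- **SINGL.** If $N^i=\{v\}$, fix $v$ to one, removing its rows and all columns that meet them.
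- **DTWO.** If $N^i\setminus N^j=\{v\}$ and $N^j\setminus N^i=\{w\}$, merge $v$ and $w$ if they are disjoint, and delete both otherwise. Then remove row $j$.
- **SYMMD.** If the symmetric difference of $N^i$ and $N^j$ lies in $N^l$ for a third row $l$, delete its columns and row $j$.
- **COLSINGL.** If $v=\{i\}$ and $N^i\setminus\{v\}\subseteq N^j$, substitute for $x_v$ in the objective and remove $v$ and row $i$.

We call the last five *row operations*. Each removes at least one row and creates at most one new column.

Removing these rows does not change which surviving columns are disjoint. Indeed, after SINGL no surviving column meets a removed row. In the other four cases, the surviving columns of the removed row all share a row that remains.

### 2.2 Passes and runs

A *pass* visits each row once, in any order. At row $i$ it deletes only columns $w\notin N^i$ for which $(w,i)$ has no witness at that moment. It must delete all those for which there was no witness at the start of the pass. This covers implementations that delete at once as well as those that mark columns and compress the matrix afterwards. A pass is *productive* if it deletes a column.

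A *run* is any sequence of passes and single applications of the other seven operations. It is *exhaustive* if no operation applies at its end. We write

$$\beta(m)=\binom{m}{\lfloor m/2\rfloor}=\Theta(2^m/\sqrt m).$$

## 3. Theorems on the number of passes

In both theorems $\gamma>0$ is an absolute constant.

**Theorem 1** *Every run on an instance with $m$ rows has at most $(1+o(1))\beta(m)$ productive passes. For every $m\ge151$ there is a feasible unit-cost instance with $m$ rows on which every exhaustive run has at least $\gamma\beta(m)$ productive passes.*

**Theorem 2** *Let $1\le k\le m/2$ and put $B=(m-2k+1)\binom{2k}{k}$. On an instance with $m$ rows and columns of length at most $k$, every run has at most $48B$ productive passes. This remains true if arbitrary variables are fixed to zero or one between the steps of the run. If $k\ge7$ and $m\ge151$, there is a feasible unit-cost instance of this kind on which every exhaustive run (without such fixings) has at least $\gamma B$ productive passes.*

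The length restriction concerns the input only; merged columns may be longer. We prove the upper bound of Theorem 1 in Sections 3.1–3.2, that of Theorem 2 in Section 3.3, and both lower bounds in Sections 3.4–3.5.

### 3.1 CLEXT alone

Let $\mathcal F_0$ be a family of columns. Let $\mathcal F_t$ consist of those $w\in\mathcal F_{t-1}$ that have a witness in $\mathcal F_{t-1}$ for every row outside $w$. The *depth* of $\mathcal F_0$ is the least $d$ with $\mathcal F_d=\mathcal F_{d+1}$.

**Lemma 3** *A family of columns on $m$ rows has depth at most $(\frac12+o(1))\beta(m)$.*

We first trace a chain of deletions backwards. Choose $w_d\in\mathcal F_{d-1}\setminus\mathcal F_d$. Given $w_t\in\mathcal F_{t-1}\setminus\mathcal F_t$, choose $i_t\notin w_t$ such that $(w_t,i_t)$ has no witness in $\mathcal F_{t-1}$. If $t\ge2$, this pair has a witness in $\mathcal F_{t-2}$, which we take as $w_{t-1}$. Thus $w_{t-1}\in\mathcal F_{t-2}\setminus\mathcal F_{t-1}$, and

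$$i_{t+1}\in w_t,\qquad w_t\cap w_{t+1}=\emptyset\qquad(1\le t<d). \tag{2}$$

The sets $w_t$ and their complements need not form an antichain, but inclusions among them are restricted.

**Claim 4** *Let $t<s$, $U\in\{w_t,M\setminus w_t\}$ and $V\in\{w_s,M\setminus w_s\}$. If one of $U,V$ contains the other, then their symmetric difference contains $i_t$ or $i_{t+1}$.*

**Proof of Claim 4** Complementing both sets if necessary, assume $U=w_t$. Note that $w_s\in\mathcal F_t$. There are four cases.

1. $w_t\subseteq M\setminus w_s$. Since $w_s$ is not a witness for $(w_t,i_t)$, we have $i_t\notin w_s$. Hence $i_t\in V\setminus U$.
2. $w_t\subseteq w_s$. If $i_t\notin w_s$, then $(w_s,i_t)$ has no witness in $\mathcal F_{t-1}$, contrary to $w_s\in\mathcal F_t$. Hence $i_t\in V\setminus U$.
3. $w_s\subseteq w_t$. By (2), $w_s$ is disjoint from $w_{t+1}$. It is not a witness for $(w_{t+1},i_{t+1})$, so $i_{t+1}\in U\setminus V$.
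4. $M\setminus w_s\subseteq w_t$. Then $i_t\in w_s$, so $w_s$ meets $w_t$ and $s>t+1$. Moreover $w_{t+1}\subseteq w_s$ by (2). Case 2, applied to $t+1$ and $s$, gives $i_{t+1}\in w_s$. Hence $i_{t+1}\in U\setminus V$. ■

**Proof of Lemma 3** We adapt the permutation argument of Lubell (1966). By Claim 4 the $2d$ sets $w_t$ and $M\setminus w_t$ are distinct. Put $\rho=\sqrt{m\ln m}$, and call one of them *central* if its size is within $\rho$ of $m/2$. By Hoeffding's inequality at most $2^{m+1}/m^2=o(\beta(m))$ of them are not central.

Order $M$ uniformly at random, and call the positions in $(m/2-\rho,m/2+\rho]$ the *window*. A central set $U\in\{w_t,M\setminus w_t\}$ is *clean* if it is an initial segment and neither $i_t$ nor $i_{t+1}$ lies in the window. For $t=d$ we disregard $i_{t+1}$.

The set $U$ is an initial segment with probability at least $1/\beta(m)$. Given this, each row is uniformly distributed over at least $m/2-\rho$ positions. So $U$ is clean with probability at least

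$$\frac1{\beta(m)}\left(1-\frac{2(2\rho+1)}{m/2-\rho}\right)=\frac{1-o(1)}{\beta(m)}.$$

Two central initial segments are nested and differ only inside the window. By Claim 4, two sets with different indices cannot both be clean. A central set and its complement cannot both be initial segments when $m$ is large. Thus at most one set is clean, and there are at most $(1+o(1))\beta(m)$ central sets. It follows that $2d\le(1+o(1))\beta(m)$. ■

### 3.2 Adding the other operations

**Lemma 5** *In a run without row operations, the number of productive passes is at most the depth $d$ of the initial family $\mathcal F_0$ of columns.*

**Proof of Lemma 5** Call a subfamily of $\mathcal F_0$ *self-supporting* if it contains a witness for $(w,i)$ whenever it contains $w$ and $i\notin w$. Then $\mathcal F_d$ is self-supporting and contains every self-supporting subfamily.

Suppose that $K\subseteq\mathcal F_0$ partitions some $w\in\mathcal F_d$. A part $v\in K$ has the other parts as witnesses for the rows of $w\setminus v$, and it has the witnesses of $w$ for the rows outside $w$. So $\mathcal F_d\cup K$ is self-supporting, and $K\subseteq\mathcal F_d$.

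We claim that throughout the run every member of $\mathcal F_d$ can be partitioned into columns still present. While this holds, a present member of $\mathcal F_d$ has a present witness for every row outside it: take a witness in $\mathcal F_d$ and then its appropriate part. Hence a pass deletes no member of $\mathcal F_d$, and in particular none of the parts. If SUMC deletes a part, we replace that part by its summands. This proves the claim.

By induction, all columns present after $t$ passes belong to $\mathcal F_t$. So no pass after the $d$-th is productive. ■

Now cut an arbitrary run at its row operations. The pieces have different numbers of rows. By Lemmas 3 and 5, the total number of productive passes is at most

$$\big(\tfrac12+o(1)\big)\sum_{j\le m}\beta(j)=(1+o(1))\beta(m),$$

since $\beta(j)/\beta(j-1)\to2$. This is the upper bound of Theorem 1.

### 3.3 Short columns

Here we use vectors in general position, as Lovász (1977) and Frankl (1982) did for pairs of set families. Applying Frankl's theorem to each row separately would give a factor $m$ in place of $m-2k+1$. We therefore treat all rows in one space. Related dimension counts occur in the theory of weak saturation (Pikhurko 2001).

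**Lemma 6** *Let $a,b\ge1$ and $a+b\le m$. There is a linear space $\Psi_{ab}$ of real functions on the $a$-subsets of $M$, of dimension at most $(m-a-b+1)\binom{a+b}{a}$, with the following property. For every $b$-set $w$ and row $i\notin w$, some $\psi_{w,i}\in\Psi_{ab}$ is nonzero exactly on the $a$-sets that contain $i$ and are disjoint from $w$.*

**Proof of Lemma 6** Put $r=a+b-1$. Choose a linear map $f:\mathbb R^m\to\mathbb R^r$ that sends any $r$ distinct unit vectors to independent vectors, for example a Vandermonde matrix. Its kernel has dimension $m-r$. For $w=\{j_1,\dots,j_b\}$ and $i\notin w$, consider the alternating $a$-linear form

$$(x^1,\dots,x^a)\ \longmapsto\ \det\begin{pmatrix}x^1_i&\cdots&x^a_i&0&\cdots&0\\ f(x^1)&\cdots&f(x^a)&f(e_{j_1})&\cdots&f(e_{j_b})\end{pmatrix}. \tag{3}$$

Let $\psi_{w,i}(v)$ be its value on the unit vectors indexed by $v$, in increasing order. If $i\notin v$, the top row is zero. If $i\in v$, expansion along the top row shows that the value is nonzero exactly when $v\cap w=\emptyset$.

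Every form (3) vanishes when two of its arguments lie in $\ker f$, because two columns are then dependent. Extend a basis of $\ker f$ to a basis of $\mathbb R^m$. An alternating form with this vanishing property is determined by its values on those $a$-subsets of the basis that contain at most one kernel vector. So the forms (3) span a space of dimension at most

$$\binom ra+(m-r)\binom r{a-1}\le(m-a-b+1)\binom{a+b}a .$$

Take for $\Psi_{ab}$ the span of the functions $\psi_{w,i}$. ■

**Proof of the upper bound of Theorem 2** We regard all columns as subsets of the original row set, keeping removed rows in them. By Section 2.1 this does not affect disjointness. The same holds after fixing a variable, since fixing to one acts like SINGL. Each column is either *original* or *merged*, and at most $m$ merged columns are ever created.

For $1\le a,b\le k$, consider the subspace of $\Psi_{ab}$ that vanishes on all original columns of length $a$ still present. Let $\Phi$ be the sum of the dimensions of these subspaces. It never decreases during the run.

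Take two consecutive productive passes. At the start of the later one, some pair $(w,i)$ has no witness. If $w$ is original, it survived the earlier pass, so $(w,i)$ had a witness $v$ at the start of that pass. There are three cases.

1. $w$ is merged. It is deleted in the later pass, so this case occurs at most $m$ times.
2. $w$ is original and $v$ is merged. Then $v$ disappeared between the starts of the two passes. This also occurs at most $m$ times.
3. Both are original. Put $a=|v|$ and $b=|w|$. The function $\psi_{w,i}\in\Psi_{ab}$ vanishes on all present original columns of length $a$ at the later start, but not at the earlier one. So $\Phi$ has increased.

It remains to bound $\Phi$. At most $j+1$ pairs $(a,b)$ have $a+b=2k-j$. For these pairs,

$$m-a-b+1\le(j+1)(m-2k+1),\qquad \binom{a+b}a\le\Big(\frac23\Big)^j\binom{2k}k,$$

where we used $\beta(r-1)\le\frac23\beta(r)$ for $r\ge2$. Hence

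$$\Phi\le B\sum_{j\ge0}(j+1)^2(2/3)^j=45B.$$

Since $B\ge(m-2k+1)2k\ge m$, there are at most $1+2m+45B\le48B$ productive passes. ■

### 3.4 A long chain of sets

Ning (2026) walks through the $h$-subsets of a set, colors the steps so that steps of equal color do not interfere, and records the colors in extra elements. His number of colors grows linearly with $h$. To lose only a constant factor we need a bounded number of colors, and we get it by walking around a suitable tree. Let $h\ge1$ and $D=\{1,\dots,2h+1\}$.

**Lemma 7** *There is a tree with at least $\frac12\binom{2h}h$ edges whose vertices are $h$-subsets of $D$, such that $|X\cup X'|=h+1$ for every edge $XX'$. Its edges can be colored with nine colors so that $X\cup X'$ contains no endpoint of any other edge with the color of $XX'$.*

**Proof of Lemma 7** Write the $h$-subsets as binary words. The vertices are the root $1^h0^{h+1}$ and all words of the following two types, where $a\ge0$ and $R$ is any suffix.

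| Type | Vertex | Parent | Union of the two | Color of the edge |
|---|---|---|---|---|
| I ($b\ge2$) | $1^a0^b1R$ | $1^a0^{b-1}10R$ | $1^a0^{b-1}11R$ | $(\mathrm I,\ a\bmod3,\ b\bmod2)$ |
| II | $1^a010R$ | $1^{a+1}00R$ | $1^{a+2}0R$ | $(\mathrm{II},\ a\bmod3)$ |

Every parent is again a vertex, and passing to the parent moves a one to the left. So this is a tree. All $\binom{2h-1}h=\frac12\binom{2h}h$ words beginning with $00$ are non-root vertices. Observe also that

$$\text{no vertex begins with }1^j011\text{ for any }j\ge0. \tag{4}$$

Let $e$ be an edge as in the table, and let $e'$ be an edge of the same color with an endpoint $Z$ contained in the union for $e$. Then $Z$ arises from that union by erasing a single one. We show that $e'=e$.

*Type I.* For both endpoints of $e'$, the number of leading ones is congruent to $a$ modulo 3. If the erased position is $j\le a$, this forces $j\le a-2$, which contradicts (4). So $Z$ has exactly $a$ leading ones.

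If the first one of the displayed pair $11$ is erased, then $Z=1^a0^b1R$. By the parity of $b$, it is the child in $e'$, so $e'=e$. In the remaining cases the first run of zeros in $Z$ has length $b-1$. By parity $Z$ is then the parent in $e'$, so this run is followed by $10$. Thus $Z=1^a0^{b-1}10R$, and again $e'=e$.

*Type II.* The number of leading ones is congruent modulo 3 to $a$ for the child in $e'$ and to $a+1$ for the parent. So the erased one is not in $R$. By (4) it is not in the first $a$ positions. Erasing position $a+1$ gives $1^a010R$, which must be the child in $e'$. Erasing position $a+2$ gives $1^{a+1}00R$, which must be the parent. Either way $e'=e$. ■

**Corollary 8** *For every $g\ge1$ there are $h$-subsets $S_0,\dots,S_T$ of $D$ and labels $\ell_1,\dots,\ell_T$ with the following properties.*

1. *The indices $1,\dots,T$ split into $g$ consecutive sections of length at least $2\binom{2h}h$. Each section draws on its own set of 36 labels.*
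2. *Consecutive labels are different.*
3. *If $\ell_u=\ell_t$, then $S_{u-1}\cap S_t=\emptyset$ exactly when $u=t$.*

**Proof of Corollary 8** Let $X_0,\dots,X_L=X_0$ be a closed walk that uses each edge of the tree once in each direction. Let $\lambda_s$ record the color of step $s$ and whether it leads towards the root. Put $S_0=X_0$, and for $1\le s\le L$ put

$$S_{2s-1}=D\setminus(X_{s-1}\cup X_s),\qquad S_{2s}=X_s,\qquad \ell_{2s-1}=(\lambda_s,1),\qquad \ell_{2s}=(\lambda_s,2).$$

Consecutive sets are disjoint. Different steps with equal $\lambda_s$ use different edges of the same color, so Lemma 7 gives property 3. This is one section, of length $2L\ge2\binom{2h}h$. Since $S_{2L}=S_0$, we can repeat it $g$ times, with fresh labels each time. ■

### 3.5 Instances on which every run is slow

For each label $\ell$ introduce four new rows: a *plug* $p_\ell$ and a three-element *socket* $Q_\ell$. The row set consists of $D$, these rows, and any number of spare rows. The *background columns* are:

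- all sets of one or two rows that are not plugs;
- the sets $\{p_\ell,q\}$ with $q\in Q_\ell$.

**Claim 9** *A unit-cost instance without duplicate columns that contains the background columns is feasible. No operation other than CLEXT applies to it, and CLEXT does not apply to a background column.*

**Proof of Claim 9** Every background column extends to a solution: match each uncovered plug with an uncovered row of its socket, and cover the rest by singletons. This gives feasibility and all witnesses for background columns.

For any rows $i\ne j$, at least two background columns contain $i$ but not $j$. This excludes DOMR, SINGL, DTWO and COLSINGL. These two columns have length at most two, so they share no row other than $i$, which excludes SYMMD. With unit costs SUMC applies only to duplicates. ■

**Proof of the lower bounds** Let $k\ge7$ and $m\ge\max(2k,151)$. Put

$$h=\min\Big(k-4,\Big\lfloor\frac{m-145}2\Big\rfloor\Big),\qquad g=\Big\lfloor\frac{m-2h-1}{144}\Big\rfloor.$$

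Then $h\ge3$, $h\ge k-73$ and $g\ge1$. Hence $g\ge(m-2h-1)/288\ge(m-2k+1)/288$. Apply Corollary 8, and use spare rows to bring the number of rows to $m$. To the background columns add the *chain columns*

$$w_t=S_t\cup Q_{\ell_t}\cup\{p_{\ell_{t+1}}\}\qquad(1\le t<T).$$

They have length $h+4\le k$, and by property 3 they are distinct. So Claim 9 applies throughout any run.

The column $w_t$ has a background witness for every row outside it except $p_{\ell_t}$. The background columns containing this plug all meet $w_t$ in its socket. The chain columns containing it are the $w_{u-1}$ with $\ell_u=\ell_t$. By properties 2 and 3, the pair $(w_t,p_{\ell_t})$ therefore has the single witness $w_{t-1}$ if $t>1$, and none if $t=1$.

It follows that an exhaustive run deletes $w_1,\dots,w_{T-1}$ in this order, and that $w_t$ is deleted at a visit to $p_{\ell_t}$. Since consecutive labels differ, a visit deletes at most one column. Thus a pass deletes at most 36 columns of any section. Each section has at least 39 columns, so a pass deletes from at most two sections. The number of productive passes is therefore at least

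$$\frac{T-1}{72}\ \ge\ \frac g{72}\binom{2h}h\ \ge\ \frac{4^{-73}}{72\cdot288}\,B.$$

This completes Theorem 2. For $k=\lfloor m/2\rfloor$ we have $B\ge\beta(m)$, which completes Theorem 1. ■

Note that the upper bound of Theorem 1 does not survive branching. Use a single plug $p$ with socket $Q$, and let $D$ now be the other $m-4$ rows. To the background columns add $X\cup\{p\}$ and $(D\setminus X)\cup Q$ for every $X\subseteq D$. Fix the columns $X\cup\{p\}$ to zero in order of increasing size, with a pass after each fixing. The pass after $X$ deletes $(D\setminus X)\cup Q$, so there are $2^{m-4}$ productive passes.

## 4. Implementation

In this section *exhaustive reduction* uses all the operations, with SUMC restricted to DUPC. Unrestricted SUMC contains the NP-hard exact cover problem. Arithmetic on costs is counted at unit time.

We repeat three steps: remove duplicates, apply CLEXT until it no longer applies, and perform one row operation if there is one. There are at most $m+1$ repetitions. Duplicates (by lexicographic sorting) and row operations can be found in time $m^{O(1)}n$. So only the middle step needs attention.

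### 4.1 Short columns

**Corollary 10** *If the input columns have length at most $k\le m/2$, exhaustive reduction can be done deterministically in time $8^km^{O(1)}n$.*

**Proof of Corollary 10** We count witnesses by inclusion and exclusion, as Björklund et al. (2009) count disjoint sets. At the start of a pass, let $\nu(U)$ be the number of present original columns containing $U$. Store its at most $2^kn$ nonzero values in a trie. For an original column $w$, the number of original witnesses for $(w,i)$ is

$$\sum_{U\subseteq w}(-1)^{|U|}\,\nu(U\cup\{i\}).$$

The at most $m$ merged columns are compared with all others directly. A pass thus takes time $2^km^{O(1)}n$. By Theorem 2 there are $O(m4^k)$ passes, including the at most $m+1$ unproductive ones. ■

### 4.2 Avoiding repeated passes

The instances of Theorem 1 have $m=O(\log n)$ and need $\Omega(n)$ passes. On them the loop takes quadratic time even if each pass takes only linear time. We show that this can be avoided.

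The *Orthogonal Vectors* problem asks, given two lists of at most $s$ subsets of an $m$-set, whether a member of the first is disjoint from a member of the second. Let $\tau(s,m)$ bound the expected time of an algorithm for it. All randomized algorithms below are required to be always correct.

**Theorem 11** *Exhaustive reduction can be done in expected time*

$$m^{O(1)}\Big(n^{3/2}\,\tau\big(\lceil n^{1/4}\rceil,m\big)+n^{7/4}\log n\Big).$$

*It can be done in expected time $m^{O(1)}n^{2-\varepsilon}$ for some $\varepsilon>0$ if and only if Orthogonal Vectors can be solved in expected time $m^{O(1)}s^{2-\delta}$ for some $\delta>0$.*

For fixed $C\ge2$ and $m\le C\log s$, Chan and Williams (2016) solve Orthogonal Vectors deterministically in time $s^{2-1/O(\log C)}$. Hence for $m\le C\log n$, exhaustive reduction takes expected time $n^{2-1/O(\log C)}$ unconditionally.

**Proof of Theorem 11** We look for witnesses only when they are needed, as in the arc consistency algorithm of Bessière (1994). We search in batches and in random order, the latter being a familiar device in decremental algorithms. We always delete the deletable column of smallest original index, so the sequence of deletions does not depend on the random choices.

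Put $s=\lceil n^{1/4}\rceil$. Order the columns uniformly at random and cut this order into blocks of size $s$, the last possibly smaller. Each pair $(w,i)$ keeps a pointer to its first unscanned block, and a list of its present witnesses in the blocks already scanned. The pair is *short* if $w$ is present and the list has fewer than $s$ entries. A *phase* consists of two steps.

1. *Refill.* Go through the blocks in order. For each row $i$, collect the columns $w$ for which $(w,i)$ is short and points to the current block. Split them into groups of size $s$, the last possibly smaller. Test each group, as an Orthogonal Vectors instance, against the present columns of the block that contain $i$. If the test is positive, compare all pairs and store the witnesses found. In either case advance the pointers.
2. *Delete.* Perform up to $s$ deletions, updating the lists. Stop altogether if no column is deletable.

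After a refill, the list of every pair $(w,i)$ with $w$ present has at least $s$ entries or contains all present witnesses. So before each of the next $s$ deletions, a pair has no witness exactly when its list is empty. This proves correctness.

There are at most $n/s+1$ phases, and each pair passes each block at most once. Thus there are $O(mn^2/s^2)$ full groups. There is at most one smaller group for each phase, block and row, which gives the same bound. Hence we make $O(mn^{3/2})$ tests.

Next we count stored witnesses. Fix $(w,i)$, and number its initial witnesses $v_1,v_2,\dots$ in reverse order of deletion, with those never deleted first in order of index. When $v_r$ is stored, $v_1,\dots,v_{r-1}$ are all present. Fewer than $s$ of them lie in earlier blocks, because the pair is short, and fewer than $s$ lie in the block of $v_r$. So $v_r$ is among the first $2s$ of $v_1,\dots,v_r$ in the random order. This has probability at most $2s/r$. Summing over $r$ and over all pairs, we store $O(mns\log n)$ witnesses in expectation.

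Each positive test stores a new witness and takes $O(ms^2)$ additional time. These tests therefore contribute $O(m^2n^{7/4}\log n)$ in expectation. Moving pointers, forming groups, and sorting the short pairs into buckets by pointer at the start of each phase take $m^{O(1)}n^2/s$ time in total. Lists are updated through back pointers and deletable columns are kept in a heap, within the same bounds. This proves the stated running time, and with it one direction of the equivalence.

For the converse, let $\mathcal U$ and $\mathcal V$ be lists of subsets of a set $D$. We may assume that the sets are nonempty and that neither list has repetitions. Use one plug $p$ with socket $Q$. To the background columns add $v\cup\{p\}$ for $v\in\mathcal V$ and $u\cup Q$ for $u\in\mathcal U$, all with unit cost. By Claim 9 only CLEXT ever applies. The columns $v\cup\{p\}$ have singleton witnesses and survive. A column $u\cup Q$ survives exactly when some $v\in\mathcal V$ is disjoint from $u$. So the reduced problem answers the Orthogonal Vectors instance. ■

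## 5. Conclusions

Reaching Eso's reduced problem can take $\Theta(2^m/\sqrt m)$ passes, and no scheduling of her operations avoids this. For columns of fixed length the number of passes is at most linear in the number of rows, even when the effects of branching are propagated. With SUMC restricted to duplicates, exhaustive reduction has a strongly subquadratic algorithm exactly when the detection of one disjoint pair of columns has one.

Our bounds match only up to a constant factor. The constant $\gamma$ is very small and we have not tried to improve it. We do not know whether the constant $\frac12$ in Lemma 3 is best possible. The algorithms of Section 4 have not been tested computationally.
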